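\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Sharp Plotkin-type Bounds on Binary Function-Correcting Codes for Monomial Mappings and Exponentially Many Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jagatti and Rajan (2026) gave a Plotkin-type bound on the redundancy of function-correcting codes for the monomial $x^n$. We determine how far it can be raised over $\F_{2^k}$ when the number $t$ of errors is large. Let $\ell=\gcd(n,2^k-1)\ge3$ and $M=(2^k-1)/\ell$, and write the optimal redundancy as $\frac{2M}{M+1}(2t+1)-k+\Delta$. Their bound gives at most $k\ell/2^k$ for $\Delta$. For every basis of the field and all $t\ge2^{Ck}$, with $C$ an absolute constant, we prove that $\Delta=\Theta(\sqrt\ell)$ if $\ell\le k$ and $\Delta=\Theta(\sqrt{kL})$ if $\ell\ge k$, where $L=\log\ell/\log(2k/\log\ell)$. We also find the leading constant in two ranges. If $j\ge1$ is fixed and $k^j\ll\ell\ll k^{j+1}$, then $\Delta/\sqrt k$ tends to the largest zero of the Hermite polynomial of degree $j+1$. If $\ell$ is superpolynomial and subexponential in $k$, then $\Delta\sim2\sqrt{kL}$. The lower bounds hold for every $t$.
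\end{abstract}

\section{Introduction}
A function-correcting code (FCC), as defined by Lenz et al.~\cite{LBWY}, appends parity symbols to a message $x$ so that a prescribed value $f(x)$ survives $t$ errors. A basic lower bound on the redundancy is a Plotkin-type average of pairwise distances~\cite{LBWY}. It has been evaluated for linear functions~\cite{PR}, refined for the Hamming weight~\cite{GXZZ}, and carried over to other distances~\cite{JHRR,SRR}.

Jagatti and Rajan~\cite{JR} expressed this bound through the preimage sets of $f$ and evaluated it for the monomial $f(x)=x^n$ on $\F_{q^k}$; see also~\cite{JHRR}, where the construction of codes meeting such bounds is left open. To our knowledge, these are the only earlier bounds specific to monomials. They are affine in $t$ and become positive only once $t$ is large enough in terms of $k$.

In this paper, we ask for the best bound of this form. For $q=2$, $\ell=\gcd(n,2^k-1)$ and $M=(2^k-1)/\ell$, write the optimal redundancy as
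\[
r_f(k,t)=\frac{2M}{M+1}(2t+1)-k+\Delta .
\]
The bound of~\cite{JR} gives at most $k\ell/2^k$ for $\Delta$. Reweighting individual messages in the Plotkin argument gives at most $2\ln\ell$. The true value is much larger in general. Our contributions are the following.

\begin{itemize}
\item For every $q$, $t$ and basis, we bound $\Delta$ from below by the largest eigenvalue of a subgraph of the Hamming graph, up to an explicit factor (Theorem~\ref{thm:lower}). The proof attaches a matrix weight to each message.

\item For binary functions with an even number of values and small preimage sets, and for $t\ge2^{Ck}$, we turn a fractional solution of a Delsarte-type linear program into an FCC (Theorem~\ref{thm:round}).

\item For binary monomials with $\ell\ge3$ and $t\ge2^{Ck}$, the two sides agree up to an absolute constant factor. They agree up to a factor $1+o(1)$ when $k^j\ll\ell\ll k^{j+1}$ for a fixed $j\ge1$, and when $k^{\omega(1)}\le\ell\le2^{o(k)}$ (Theorem~\ref{thm:main}).
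\end{itemize}

The value in the last range is the lower bound on $k-2d$ that the first linear programming bound~\cite{MRRW} gives for a classical code of length $k$ with $\ell$ words and distance $d$. The Gilbert--Varshamov bound guarantees only $k-2d=O(\sqrt{k\log\ell})$ for such codes, which is larger by an unbounded factor. For the FCCs studied here, the linear programming value is attained.

Several ingredients come from earlier work. The use of eigenvectors of Hamming balls follows~\cite{MRRW,FT}, and the extremal eigenvalue problem is studied in~\cite{BLL}. Linear programs for average distances appear in~\cite{FWY}. Fractional solutions near the first linear programming bound go back to~\cite{Sam,NS}; see~\cite{Sal} for recent work. Our weights are the square-root measurement~\cite{HW}, which has also been used to bound the rate of classical codes~\cite{AG}. The exchanges in Lemma~\ref{lem:embed} are the usual ones for signed designs~\cite{GJ}.

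\subsection{Notations}
Logarithms written $\log$ are to base $2$, $u_+=\max(u,0)$, and $u\ll v$ means $u/v\to0$. Implied constants are absolute unless stated otherwise. We write $w_H$ and $d_H$ for Hamming weight and distance, and $\one_S$ for the indicator of $S$. Fix a nontrivial additive character $\chi$ of $\F_q$. For $\xi,a\in\F_q^k$ put $\chi_\xi(a)=\chi(\xi\cdot a)$ and
\[
\sigma(a)=\sum_{w_H(\zeta)=1}\chi_\zeta(a)=k(q-1)-q\,w_H(a).
\]
For a real function $F$ on $\F_2^k$, $\E F$ is its average and $\widehat F(\xi)=\E[F\chi_\xi]$. Matrix norms are Frobenius norms.

\section{Preliminaries}
Let $f$ be a function on $\F_q^k$ with $m$ values. We label the values $1,\dots,m$ and denote their preimage sets by $\A_1,\dots,\A_m$.

\subsection{Function-Correcting Codes}
\begin{definition}[\cite{LBWY}]
A systematic encoding $\mathcal E:\F_q^k\to\F_q^{k+r}$ is an $(f,t)$-FCC if $d_H(\mathcal E(x),\mathcal E(y))\ge2t+1$ whenever $f(x)\ne f(y)$. The least possible $r$ is the optimal redundancy $r_f(k,t)$.
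\end{definition}

\begin{definition}
The \emph{Plotkin excess} of $f$ is
\[
\Delta_f(k,t)=r_f(k,t)+k-\frac q{q-1}\cdot\frac{m-1}m\,(2t+1).
\]
\end{definition}

\subsection{Monomial Mappings}
Identify $\F_{q^k}$ with $\F_q^k$ through an arbitrary basis, and let $f(x)=x^n$. The group $K=\{\omega:\omega^n=1\}$ has order $\ell=\gcd(n,q^k-1)$. The preimage sets are $\{0\}$ and the $M=(q^k-1)/\ell$ cosets of $K$, so $m=M+1$. For $q=2$, the number $m$ is even. The bound of Jagatti and Rajan can be restated as follows.

\begin{theorem}[{\cite[Theorem 3]{JR}}]\label{thm:JR}
For $f(x)=x^n$,
\[
\Delta_f(k,t)\ge\frac{k(\ell-1)}{q^k}-\frac{q(2t+1)}{q-1}\Big(\frac{1+M\ell^2}{q^{2k}}-\frac1m\Big).
\]
\end{theorem}
The last bracket is nonnegative by the Cauchy--Schwarz inequality, so the right side is less than $k\ell/q^k$.

\subsection{Hermite Polynomials, Couplings and Designs}
Let $Z$ be standard normal, let $H_i$ be the Hermite polynomials normalised to be orthonormal for $Z$, and let $z_j$ be the largest zero of $H_{j+1}$. Thus $z_1=1$, $z_2=\sqrt3$ and $z_3=(3+\sqrt6)^{1/2}$. We use the following known facts; see~\cite{Sz,AS} for the first two.

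\begin{itemize}
\item[(F1)] We have $zH_i=\sqrt{i+1}\,H_{i+1}+\sqrt i\,H_{i-1}$. Hence $z_j$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt j$. Also $\sqrt j\le z_j\le2\sqrt j$ and $z_j\sim2\sqrt j$.

\item[(F2)] We have $|H_i(u)|\le2e^{u^2/4}$, and $\sum_i\rho^iH_i(u)H_i(z)>0$ for $0<\rho<1$. If $Z,Z'$ are jointly Gaussian standard normals with correlation $c$, then $\E[H_i(Z)\mid Z']=c^iH_i(Z')$.

\item[(F3)] If integrable real variables $X,Y$ have equal means and $\E(X-u)_+\le\E(Y-u)_+$ for all $u$, then they can be coupled so that $\E[Y\mid X]=X$ \cite{St}.

\item[(F4)] For even $m\ge4$ there is a $2$-design on $m$ points with block size $m/2$ and $m^{O(1)}$ blocks \cite[Theorem 1.3]{KLP}.
\end{itemize}

\section{Weighted Plotkin-type Bound for Arbitrary Function}
In this section we allow a general weight on each pair of messages.

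\begin{theorem}\label{thm:weighted}
Let $W$ be a real positive semidefinite matrix indexed by $\F_q^k$, with nonnegative entries. Suppose that $\sum_{x\in\A_g,\,y\in\A_{g'}}W(x,y)=1$ for all $g,g'$. Then, for every $t$,
\begin{equation}\label{eq:weighted}
\Delta_f(k,t)\ge\frac1{(q-1)m^2}\sum_{x,y}W(x,y)\,\sigma(x-y).
\end{equation}
\end{theorem}

\begin{proof}
For an $(f,t)$-FCC of redundancy $r$, the sum $\sum_{x,y}W(x,y)\,d_H(\mathcal E(x),\mathcal E(y))$ is at least $m(m-1)(2t+1)$.

Let $v_c$, $c\in\F_q$, be the indicators of the level sets of one parity coordinate. They add up to the all-one vector, so convexity gives $\sum_cv_c^TWv_c\ge m^2/q$. This coordinate therefore contributes at most $(q-1)m^2/q$. The message coordinates together contribute
\[
\frac{k(q-1)m^2}q-\frac1q\sum_{x,y}W(x,y)\,\sigma(x-y).
\]
Comparing the two estimates gives \eqref{eq:weighted}.
\end{proof}

\begin{remark}\label{rem:scalar}
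Let $q=2$ and $W(x,y)=p(x)p(y)$, where $p$ is a probability distribution on each $\A_g$. This includes Plotkin's argument applied to one representative of each preimage set. The right side of \eqref{eq:weighted} is then the sum of the squared biases of the coordinates under the distribution $p/m$. This distribution has entropy at least $\ln m$, and a bit with bias $\beta$ has entropy at most $\ln2-\beta^2/2$. So such weights give at most $2\ln(2^k/m)$, which for a monomial is at most $2\ln\ell$.
\end{remark}

\section{Construction for Arbitrary Function}
In this section $q=2$, $N=2^k$, $m\ge4$ is even, and $M=m-1$. We start from parity bits that depend only on $f(x)$ and flip a few of them for each message. A flip costs only $O(1/m)$ in length. The flips are correlated so that messages that are close receive parities that are far apart.

\subsection{From Patterns to Codes}
\begin{definition}
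A \emph{pattern} is a map $e:\F_2^k\to\{0,\pm1\}$ whose support has at most $m/2$ points and meets each $\A_g$ at most once. For a finite list of patterns, put
\[
G(x,y)=\sum_ee(x)e(y),\qquad\Lambda_g=\max_{x\in\A_g}G(x,x).
\]
The \emph{load} of the list is $\Lambda=\frac1m\sum_g\Lambda_g$.
\end{definition}

\begin{lemma}\label{lem:embed}
Let $b\ge0$, and suppose that a list of load $\Lambda$ satisfies $\sigma(x+y)+4G(x,y)\le b$ whenever $f(x)\ne f(y)$. Then, for $t\ge(N(1+\Lambda))^{C_1}$ with $C_1$ absolute,
\[
\Delta_f(k,t)\le b+O\big(1+(k+\Lambda)/m\big).
\]
\end{lemma}

\begin{proof}
Write bits as $\pm1$, and call $h\in\{\pm1\}^m$ \emph{balanced} if its entries sum to zero. Each parity coordinate will be $x\mapsto h_{f(x)}+2e(x)$. Here $e$ is a pattern, possibly zero, and $h\in\{\pm1\}^m$ satisfies $h_{f(x)}=-e(x)$ on the support of $e$. For $r$ such pairs $(e,h)$, put $\phi_x=\sum e(x)h$ and $\Gamma=\sum hh^T$. If $f(x)=g\ne g'=f(y)$, then
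\begin{multline}\label{eq:inner}
k+r-2d_H(\mathcal E(x),\mathcal E(y))=\sigma(x+y)+4\sum e(x)e(y)\\
+2\phi_x(g')+2\phi_y(g)+\Gamma_{gg'} .
\end{multline}

\emph{Step 1: the given patterns.} Take each nonzero pattern of the list with a balanced $h$, which the definition of a pattern allows. All later patterns have at most one support point. So the first two terms on the right of \eqref{eq:inner} add up to at most $b$.

\emph{Step 2: equalising $\phi_x$.} Let $\theta_g=\lceil2\Lambda_g/(m-2)\rceil$ and $\theta=\sum_g\theta_g\le m+4\Lambda$. Fix $x\in\A_g$. At present $\phi_x$ has sum zero and $\phi_x(g)=-G(x,x)$. Put
\[
p=M\theta_g-G(x,x),\quad v_g=-p,\quad v_{g'}=\theta_g-\phi_x(g')
\]
for $g'\ne g$. The vector $v$ has sum zero. Its entries have absolute value at most $p$ and, since $M$ is odd, the parity of $p$.

Such a vector is a sum of $p$ balanced vectors. To see this, place $(p+v_i)/2$ plus signs in row $i$ of an $m\times p$ array, visiting the columns cyclically and continuing from row to row. Each column then receives $m/2$ plus signs. All $p$ vectors have $h_g=-1$, and we add them with $e=\one_{\{x\}}$. After doing this for every $x$, we have $\phi_x(g')=\theta_{f(x)}$ for all $g'\ne f(x)$. From now on $e=0$.

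\emph{Step 3: compensating for $\theta_g$.} For each $g$, take the $M$ vectors with $h_g=-1$ whose other entries are the cyclic shifts of a fixed $\pm1$ vector with sum $3$. Add $\theta_g$ copies of each. These vectors have sum $2$, and all the others are balanced. So row $g$ of $\Gamma$ has sum $6\theta-2(m+2)\theta_g$. Put $\kappa=2(m+2)/(m-2)\in(2,6]$, and define $Y$ for $g\ne g'$ by
\begin{equation}\label{eq:Y}
\Gamma_{gg'}=\frac{(6+\kappa)\theta-r}M-\kappa(\theta_g+\theta_{g'})+Y_{gg'},
\end{equation}
where $r$ is the current number of parity coordinates. Then $\sum_{g'\ne g}Y_{gg'}=0$ for every $g$. This remains true when balanced vectors are added.

\emph{Step 4: making $Y$ small.} By (F4), there is a family of $B=m^{O(1)}$ balanced vectors whose sum $\sum hh^T$ is constant off the diagonal. The constant is $-B/M$, so adding the family leaves $Y$ unchanged. Any balanced $h$ lies in a permuted copy of the family. Adding the other $B-1$ members of that copy has the opposite effect on $Y$ to adding $h$.

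For distinct $g,g',i,i'$, let $\alpha=\one_{\{g\}}-\one_{\{i\}}$ and $\alpha'=\one_{\{g'\}}-\one_{\{i'\}}$. Let $z$ vanish on these four positions and be a balanced $\pm1$ vector on the rest. The four balanced vectors $h=z+\epsilon\alpha+\epsilon'\alpha'$, with $\epsilon,\epsilon'=\pm1$, satisfy
\[
\sum_{\epsilon,\epsilon'}\epsilon\epsilon'hh^T=4(\alpha\alpha'^T+\alpha'\alpha^T).
\]
So $2B$ new coordinates can change $Y$ by this matrix or by its negative. The number
\[
Y_{gg'}+Y_{ii'}-Y_{gi'}-Y_{ig'}
\]
is an integer, by \eqref{eq:Y}. If its absolute value exceeds $8$, one of the two changes lowers $\sum_{g<g'}Y_{gg'}^2$ by at least $8$. After $(N(1+\Lambda))^{O(1)}$ changes, all these numbers therefore lie in $[-8,8]$. Averaging over $i,i'$ and using the zero row sums gives
\[
|Y_{gg'}|\Big(1+\frac2{m-2}+\frac2{(m-2)(m-3)}\Big)\le8 .
\]

We may add fewer than $B$ arbitrary balanced vectors before this step, and any number of copies of the family after it. Hence every $r\ge(N(1+\Lambda))^{O(1)}$ occurs with $|Y_{gg'}|\le8$. By \eqref{eq:Y}, the right side of \eqref{eq:inner} is then at most $b'-r/M$, where $b'=b+8+12\theta/M$. The choice $r=\lceil\frac Mm(4t+2-k+b')\rceil$ gives an $(f,t)$-FCC. Thus $\Delta_f(k,t)\le b'+k/m+1$.
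\end{proof}

The empty list with $b=k$ gives
\begin{equation}\label{eq:trivial}
\Delta_f(k,t)\le k+O(1+k/m)\qquad(t\ge N^{C_1}).
\end{equation}

\subsection{Rounding a Fractional Solution}
Lemma~\ref{lem:embed} asks for a Gram matrix of $\{0,\pm1\}$ vectors. The next theorem shows that a condition on Fourier coefficients is enough.

\begin{theorem}\label{thm:round}
There are absolute constants $k_0,C_2$ with the following property. Let $k\ge k_0$, and suppose that $|\A_g|\le\ell\le2^{k/100}$ for all $g$. Let $b\ge0$ and $\eta>0$, and let $F:\F_2^k\to\mathbb R$ satisfy
\begin{equation}\label{eq:frac}
\begin{gathered}
\E(\sigma+F-b)_+\le\eta,\qquad\min_\xi\widehat F(\xi)\ge-\eta,\\
\sum_\xi|\widehat F(\xi)|\le2^{k/100}.
\end{gathered}
\end{equation}
Then $\Delta_f(k,t)\le b+O(1+\ell\eta)$ for all $t\ge2^{C_2k}$.
\end{theorem}

\begin{proof}
Put $U=2^{k/100}$ and $R=2^{\lfloor k/10\rfloor}$. Then $k\le U$, $U^{10}/2\le R\le U^{10}$ and $m\ge N/\ell\ge N/U$. By \eqref{eq:trivial}, we may assume that $b,\eta\le k$.

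\emph{Step 1: discretisation.} Round the Fourier coefficients of $F/4$ towards zero to multiples of $1/R$. Call the resulting function $F_0$, and let $\Xi$ be the support of $\widehat F_0$. Then $|\Xi|\le UR$, $|F_0|\le U$, $\widehat F_0\ge-\eta$ and $\E(F/4-F_0)^2\le U/R$. The integer-valued function
\[
\psi(a)=\lfloor(k-b-2)/4\rfloor-\lfloor w_H(a)/2\rfloor
\]
satisfies $\sigma-b-6\le4\psi\le\sigma-b$. Hence
\[
\E(\psi+F_0)_+\le\eta':=\eta+\sqrt{U/R}.
\]
We will find patterns with $G(x,y)+\psi(x+y)\le0$ whenever $f(x)\ne f(y)$.

Call $\chi_\xi\one_S$ an \emph{atom} if $S$ is a subspace. A product of atoms is an atom. If $S'\subseteq S$ has index $I$, then $I\one_{S'}$ is the sum of $\chi\one_S$ over the characters $\chi$ of $S/S'$. So $I\one_{S'}-\one_S$ is a sum of atoms.

The number $\lfloor w_H(a)/2\rfloor$ counts the $s$ with $a_s=1$ and $a_1+\dots+a_s=0$. Each of these conditions has as its indicator a difference of two subspace indicators. So $\psi=\psi^+-\psi^-$, where $\psi^+$ and $\psi^-$ are sums of $O(k)$ subspace indicators.

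\emph{Step 2: choosing subspaces.} Let $\pi=(\pi_1,\pi_2):\F_2^k\to\F_R^2\times\F_R^2$ be a uniformly random $\F_2$-linear map. For $0\le i\le R$, let $S_i$ and $S_i'$ be the preimages under $\pi_1$ and $\pi_2$ of the $i$th line through the origin of $\F_R^2$. Put $V_i=S_i\cap S_i'$, $S_*=\ker\pi_1$ and $S_*'=\ker\pi_2$. Let $\mathcal B_i$ be the set of $x$ for which some $x'\ne x$ has $f(x')=f(x)$ and $x+x'\in S_i$. We claim that $\pi$ can be chosen so that:
\begin{itemize}
\item[(i)] $\pi$ is onto, and the characters $\chi_\xi$, $\xi\in\Xi$, have distinct restrictions to $\ker\pi$;
\item[(ii)] $R\sum_i\sum_{a\in V_i\setminus\{0\}}(\psi+F_0)_+(a)\le6\eta'N$;
\item[(iii)] $\sum_i|\mathcal B_i|\le6UN$.
\end{itemize}
Property (i) can fail only if some nonzero functional composed with $\pi$ lies in $(\Xi+\Xi)\cup\{0\}$. This has probability at most $R^4(|\Xi|^2+1)/N\le2U^{-38}$. A fixed $a\ne0$ lies in $S_i$ with probability $1/R$ and in $V_i$ with probability $1/R^2$. By Markov's inequality, (ii) and (iii) each fail with probability at most $1/3$. This proves the claim.

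\emph{Step 3: an exact identity.} Define
\begin{align*}
T_i^+&=\one_{S_i}\,(R\one_{S_i'}-1),\\
T_i^-&=(R\one_{S_*}-\one_{S_i})(R\one_{S_i'}-1),\\
F_i&=RF_0\one_{V_i}+\lceil\eta R\rceil\,|V_i|\,\one_{\{0\}},\\
C_i&=\psi^+T_i^++\psi^-T_i^-+F_i .
\end{align*}
The functions $T_i^\pm$ are sums of atoms supported in $S_i$. So is $F_i$. Indeed, $|V_i|\one_{\{0\}}$ is the sum of all characters of $V_i$, and by (i) each character of $V_i$ occurs in $RF_0\one_{V_i}$ with an integer coefficient that is at least $-\eta R$. Thus $C_i$ is a sum of atoms supported in $S_i$.

We have $\sum_i\one_{S_i}=1+R\one_{S_*}$, and likewise for the $S_i'$. Therefore
\begin{align*}
\textstyle\sum_iT_i^+&=\textstyle R\sum_i\one_{V_i}-1-R\one_{S_*},\\
\textstyle\sum_i(T_i^++T_i^-)&=R\one_{S_*}(R^2\one_{S_*'}-1).
\end{align*}
Away from $0$, it follows that
\begin{multline*}
\psi+\sum_iC_i=R(\psi+F_0)\sum_i\one_{V_i}\\
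-R\psi^+\one_{S_*}+R^3\psi^-\one_{\ker\pi}.
\end{multline*}
Let $D_1$ be the positive part of the left side. The subspaces $S_i$, $V_i$, $S_*$, $S_*\cap S_i'$ and $\ker\pi$ have indices $R$, $R^2$, $R^2$, $R^3$ and $R^4$. Together with (ii), this gives
\begin{align}
\textstyle\sum_{a\ne0}D_1(a)&=O(\eta'N+UN/R),\label{eq:D1}\\
\textstyle\sum_{a\ne0}|C_i(a)|&=O(UN/R),\label{eq:Ci}\\
\textstyle\sum_iC_i(0)&=O(\eta N+N/R).\label{eq:C0}
\end{align}

\emph{Step 4: the patterns.} For each atom $\chi_\xi\one_S$ of $C_i$ and each coset $x_0+S$, take the map $\chi_\xi\one_{(x_0+S)\setminus\mathcal B_i}$. It is a pattern, by the definition of $\mathcal B_i$ and because $|S|\le N/R\le m/2$. These patterns contribute $C_i(x+y)$ to $G(x,y)$ if $x,y\notin\mathcal B_i$, and zero otherwise.

Let $G_0$ be the matrix $G$ of all these patterns, over all $i$. For $x\ne y$, the integer $D(x,y)=(G_0(x,y)+\psi(x+y))_+$ is at most $D_1(x+y)+D_2(x,y)$. Here $D_2(x,y)$ is the sum of $|C_i(x+y)|$ over those $i$ for which $\mathcal B_i$ contains $x$ or $y$. By (iii) and \eqref{eq:Ci},
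\[
\textstyle\sum_{x\ne y}D_2(x,y)=O(U^2N^2/R).
\]

For each unordered pair with $f(x)\ne f(y)$, add $D(x,y)$ copies of the pattern $\one_{\{x\}}-\one_{\{y\}}$. Now $G(x,y)+\psi(x+y)\le0$ for these pairs, so $\sigma(x+y)+4G(x,y)\le b+6$. By \eqref{eq:D1} and \eqref{eq:C0}, the load satisfies
\begin{align*}
\Lambda&\le\sum_iC_i(0)+\sum_{a\ne0}D_1(a)+\frac1m\sum_{x\ne y}D_2(x,y)\\
&=O(\eta'N+U^3N/R).
\end{align*}
Hence $\Lambda=2^{O(k)}$ and $\Lambda/m\le\Lambda\ell/N=O(1+\ell\eta)$. Lemma~\ref{lem:embed} completes the proof.
\end{proof}

\subsection{Fractional Solutions}
We now supply the function $F$.

\begin{lemma}\label{lem:frac}
For each $\varepsilon\in(0,1)$ there is $A=A(\varepsilon)$ such that, for all integers $j\ge1$ and $k\ge A(j+1)$, some $F$ satisfies \eqref{eq:frac} with $b=(1+\varepsilon)z_j\sqrt k$ and
\[
\eta=\sqrt k\,\big(A(j+1)/k\big)^{j+1}+2^{-k/A}.
\]
\end{lemma}

\begin{proof}
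Fix $\rho,\delta\in(0,1)$ with $(1+2\delta)/\rho^2<1+\varepsilon$. In this proof, constants may depend on $\varepsilon$.

\emph{Step 1: a Gaussian solution.} Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,j+1$ with $J_{i-1,i}=\sqrt i$. Its only nonzero diagonal entry is $J_{j+1,j+1}=-\gamma$, where $\gamma=\sqrt{j+1}/\delta$. Let $\nu$ be the probability measure on the eigenvalues of $J$ whose $i$th moment is $(J^i)_{00}$.

A closed walk from $0$ of length at most $2j+2$ cannot use the last diagonal entry or pass beyond $j+1$. By (F1), $\nu$ therefore has the same moments as $Z$ up to order $2j+2$. The eigenvalues of $J$ are $O(\sqrt j)$ in absolute value. Since $2\sqrt{j+1}\,uv-\gamma v^2\le(j+1)u^2/\gamma$, they are also at most
\[
\beta:=z_j+\delta\sqrt{j+1}\le(1+2\delta)z_j .
\]
Put $\varphi=\sum_i\varphi_iH_i$, where
\[
\varphi_i=\rho^i\int(\beta-u)H_i(u)\,d\nu(u).
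\]
By (F2), $\varphi\ge0$ and $|\varphi_i|\le A_1^j\rho^i$ for a constant $A_1$. The moment condition gives $\varphi_0=\beta$, $\varphi_1=-\rho$, and $\varphi_i=0$ for $2\le i\le2j+1$.

\emph{Step 2: a coupling.} Let $X$ be $\rho s^{-1/2}$ times the sum of $s$ independent uniform signs. We claim that, for a large constant $s$, we have $\E(X-u)_+\le\E(Z-u)_+$ for all $u$. By symmetry, it suffices to treat $u\ge0$.

Hoeffding's inequality gives $\Pr(X>v)\le e^{-v^2/2\rho^2}\le\Pr(Z>v)$ for all $v$ above some $u_0$ that does not depend on $s$. This settles $u\ge u_0$. On $[0,u_0]$, the function $\E(X-u)_+$ converges uniformly, as $s\to\infty$, to $\E(\rho Z-u)_+<\E(Z-u)_+$. This proves the claim. By (F3), a block of $s$ signs can be coupled with a standard normal variable whose conditional mean, given the signs, is $X$.

Take $k'=\lceil k/s\rceil$ independent copies of this coupling, with normal variables $Z_1,\dots,Z_{k'}$, and put $Z=\sum_iZ_i/\sqrt{k'}$. Define a uniform $a\in\F_2^k$ by letting $(-1)^{a_1},\dots,(-1)^{a_k}$ be the first $k$ signs. Then $\E[Z\mid a]=\rho\,\sigma(a)/\sqrt{sk'}$.

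\emph{Step 3: the function $F$.} Fix an absolute $c\in(0,1/e)$ such that at most $2^{k/200}$ vectors have weight at most $ck$. Put $I=\lfloor ck/s\rfloor$, $\mu=\sqrt{sk'}/\rho^2$ and
\[
F(a)=-\mu\sum_{i=2j+2}^I\varphi_i\,\E[H_i(Z)\mid a].
\]
For large $A$ we have $I\ge2j+2$ and $\mu\beta\le b$. The inequality $\E[\varphi(Z)\mid a]\ge0$ reads
\[
\sigma(a)+F(a)-\mu\beta\le\mu\sum_{i>I}\varphi_i\,\E[H_i(Z)\mid a].
\]
Since $\E|H_i(Z)|\le1$, it follows for large $A$ that
\[
\E(\sigma+F-b)_+\le\frac{\mu A_1^j\rho^{ck/s}}{1-\rho}\le2^{-k/A}.
\]

Suppose that the support of $\xi$ meets exactly $u$ blocks. If $i<u$, then every monomial of $H_i(Z)$ in $Z_1,\dots,Z_{k'}$ omits one of these blocks, so $\E[\chi_\xi(a)H_i(Z)]=0$. If $i\ge u$, then conditioning on these blocks and using (F2) bounds its absolute value by $(u/k')^{i/2}\le(i/k')^{i/2}$. The last expression decreases in $i$ for $i\le k'/e$. Hence, for large $A$,
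\[
|\widehat F(\xi)|\le\frac{\mu A_1^j}{1-\rho}\Big(\frac{2j+2}{k'}\Big)^{j+1}\le\sqrt k\Big(\frac{A(j+1)}k\Big)^{j+1}.
\]
Moreover, $\widehat F(\xi)=0$ unless $w_H(\xi)\le sI\le ck$. Therefore $\sum_\xi|\widehat F(\xi)|\le\sqrt k\,2^{k/200}\le2^{k/100}$.
\end{proof}

\begin{corollary}\label{cor:upper}
There is an absolute $C$ such that the following hold whenever $m\ge4$ is even, $|\A_g|\le\ell$ for all $g$, and $t\ge2^{Ck}$.
\begin{itemize}
\item[(i)] $\Delta_f(k,t)=O(\min\{\sqrt\ell,k\})$.
\item[(ii)] For each $\varepsilon\in(0,1)$ there is $A$ such that, if $j\ge1$, $k\ge A(j+1)$ and $\ell\le2^{k/A}$, then
\begin{multline*}
\Delta_f(k,t)\le(1+\varepsilon)z_j\sqrt k\\
+O\Big(1+\ell\sqrt k\,\big(A(j+1)/k\big)^{j+1}\Big).
\end{multline*}
\end{itemize}
\end{corollary}

\begin{proof}
Part (ii) follows from Theorem~\ref{thm:round} and Lemma~\ref{lem:frac}, with $A\ge\max\{100,k_0\}$. For (i), put $b=300\sqrt\ell$. By \eqref{eq:trivial}, we may assume that $k$ is large and $b\le k$. Take
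\[
F(a)=b-\sigma(a)-b\prod_{s=1}^k\Big(1-\frac{(-1)^{a_s}}b\Big).
\]
Then $\sigma+F\le b$. The coefficient $\widehat F(\xi)$ is zero for $w_H(\xi)\le1$, and equals $-b(-1/b)^{w_H(\xi)}$ otherwise. So $\widehat F\ge-1/b$ and $\sum_\xi|\widehat F(\xi)|\le ke^{k/300}\le2^{k/100}$. Theorem~\ref{thm:round} applies with $\eta=1/b$.
\end{proof}

\section{FCC for Monomial Mapping Functions}
In this section $f(x)=x^n$, and the basis is arbitrary. We first choose the weights in Theorem~\ref{thm:weighted}, and then compare the result with Corollary~\ref{cor:upper}.

\subsection{A Spectral Plotkin-type Bound}
For a nonempty set $\Xi\subseteq\F_q^k$, let $\lambda(\Xi)$ be the largest adjacency eigenvalue of the graph on $\Xi$ that joins vectors at Hamming distance one.

\begin{theorem}\label{thm:lower}
For every prime power $q$, every $t$, and every nonempty $\Xi$ with $2(|\Xi|-1)\le\ell$,
\[
\Delta_f(k,t)\ge\frac{\lambda(\Xi)}{q-1}\Big(\frac M{M+1}\Big)^2\Big(1-\frac{2(|\Xi|-1)}\ell\Big)^2.
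\]
\end{theorem}

\begin{proof}
Write $\lambda=\lambda(\Xi)$, and let $\A_1,\dots,\A_M$ be the cosets of $K$. Let $p$ be a nonnegative unit eigenvector for $\lambda$, and put $P=\operatorname{diag}(p)$, so that $\tr P^2=1$. Define
\[
u_x=(\chi_\xi(x))_{\xi\in\Xi},\qquad\mathbf S_g=\frac1\ell\sum_{x\in\A_g}u_xu_x^* .
\]

\emph{Step 1: on average, $\mathbf S_g$ is close to the identity.} We repeat the computation of the intra-preimage distance in~\cite{JR} with an arbitrary character. For $\xi\ne0$,
\begin{align*}
\sum_{g=1}^M\Big|\frac1\ell\sum_{x\in\A_g}\chi_\xi(x)\Big|^2&=\frac1{\ell^2}\sum_{\omega\in K}\sum_{x\ne0}\chi_\xi((\omega-1)x)\\
&=\frac{q^k-\ell}{\ell^2}\le\frac M\ell .
\end{align*}
Since $\mathbf S_g$ has unit diagonal, $\tr(P^2\mathbf S_g)=1$, and the average of $\tr(P^2\mathbf S_g^2)$ over $g$ is at most $1+(|\Xi|-1)/\ell$. Put $\tau_g=\tr(P^2\mathbf S_g^{1/2})$. The inequality $\sqrt z\ge(3z-z^2)/2$, valid for $z\ge0$, gives
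\begin{equation}\label{eq:tau}
\frac1M\sum_{g=1}^M\tau_g\ge1-\frac{|\Xi|-1}{2\ell}.
\end{equation}

\emph{Step 2: the weights.} Let $\mathbf N_g$ be the orthogonal projection onto $\ker\mathbf S_g$, and take inverses on the range of $\mathbf S_g$. Let $\Pi_0$ be the identity matrix $\mathbf I$, and put
\[
\Pi_x=\frac1\ell\big(\mathbf S_g^{-1/2}u_xu_x^*\mathbf S_g^{-1/2}+\mathbf N_g\big)\qquad(x\in\A_g).
\]
These matrices are positive semidefinite, and they add up to $\mathbf I$ on each preimage set. Let $Y_x=P^{1/2}\Pi_xP^{1/2}$ and $W(x,y)=\tr(Y_xY_y)$. Then $W$ is a Gram matrix with nonnegative entries. Its sum over any pair of preimage sets is $\tr P^2=1$. So Theorem~\ref{thm:weighted} applies, and the sum in \eqref{eq:weighted} equals
\[
\Omega=\sum_{w_H(\zeta)=1}\Big\|\sum_x\chi_\zeta(x)Y_x\Big\|^2 .
\]

\emph{Step 3: estimating $\Omega$.} Let $Q_\zeta$ be the matrix on $\Xi$ with entry $1$ where $\xi-\xi'=\zeta$ and $0$ elsewhere. Put $Q(x)=\sum_{w_H(\zeta)=1}\chi_\zeta(x)Q_\zeta$. We have $\sum_{w_H(\zeta)=1}\|P^{1/2}Q_\zeta P^{1/2}\|^2=\lambda$, so the Cauchy--Schwarz inequality gives
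\begin{equation}\label{eq:CS}
\lambda\,\Omega\ge\Big(\sum_x\tr\big(Q(x)P\Pi_xP\big)\Big)^2 .
\end{equation}
The term $x=0$ vanishes, because $Q(0)$ has zero diagonal.

The matrix $Q(x)$ is the adjacency matrix of $\Xi$ conjugated by the unitary matrix $\operatorname{diag}(u_x)$. Its eigenvalues lie in $[-\lambda,\lambda]$, and $Pu_x$ is a unit eigenvector for $\lambda$. Hence $Q(x)-\lambda(2Pu_xu_x^*P-\mathbf I)$ is positive semidefinite, and
\begin{align*}
&\sum_{x\in\A_g}\tr\big(Q(x)P\Pi_xP\big)\\
&\qquad\ge\lambda\Big(\frac2\ell\sum_{x\in\A_g}\big|u_x^*P^2\mathbf S_g^{-1/2}u_x\big|^2-1\Big)\\
&\qquad\ge\lambda(2\tau_g^2-1)\ge\lambda(4\tau_g-3).
\end{align*}
Here we used that $u_x^*P^2\mathbf S_g^{-1/2}u_x$ has average $\tau_g$ on $\A_g$. By \eqref{eq:tau}, the sum in \eqref{eq:CS} is at least $\lambda M(1-2(|\Xi|-1)/\ell)\ge0$. Thus $\Omega\ge\lambda M^2(1-2(|\Xi|-1)/\ell)^2$, as required.
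\end{proof}

For $q=2$, we use two choices of $\Xi$. A star with $u\le k$ leaves has $\lambda=\sqrt u$. The ball of radius $j\le k$ has at most $(ek/j)^j$ points. On the normalised indicators of its spheres, the adjacency matrix is tridiagonal with off-diagonal entries $\sqrt{i(k-i+1)}$, $1\le i\le j$. By (F1), the ball has
\begin{equation}\label{eq:ball}
\lambda\ge z_j\sqrt{k-j+1}.
\end{equation}

\begin{example}
Let $q=2$, $k=1024$ and $n=\ell=2^{32}-1$. The ball of radius $3$ has $178\,957\,825$ points. Theorem~\ref{thm:lower} and \eqref{eq:ball} give $\Delta_f(k,t)>62$ for every $t$. The bound of Theorem~\ref{thm:JR} is below $2^{-982}$, and the weights of Remark~\ref{rem:scalar} give less than $45$.
\end{example}

\subsection{Sharpness over the Binary Alphabet}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f(x)=x^n$ on $\F_{2^k}$, in any basis, with $\ell=\gcd(n,2^k-1)\ge3$, and let $t\ge2^{Ck}$. Put
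\[
L=\frac{\log\ell}{\log(2k/\log\ell)} .
\]
\begin{itemize}
\item[(a)] $\Delta_f(k,t)=\Theta(\sqrt\ell)$ if $\ell\le k$, and $\Delta_f(k,t)=\Theta(\sqrt{kL})$ if $\ell\ge k$.
\item[(b)] If $j\ge1$ is fixed, $k\to\infty$ and $k^j\ll\ell\ll k^{j+1}$, then $\Delta_f(k,t)=(z_j+o(1))\sqrt k$.
\item[(c)] If $\log k\ll\log\ell\ll k$, then $\Delta_f(k,t)=(2+o(1))\sqrt{kL}$.
\end{itemize}
In each part, the lower bound holds for every $t$.
\end{theorem}

\begin{proof}
If $m=2$, then $r_f(k,t)=2t$ by~\cite{LBWY}. So $\Delta_f(k,t)=k-1$, and Corollary~\ref{cor:upper}(i) holds in this case too. Put $y=2k/\log\ell>2$, so that $k/L=(y/2)\log y$. For $\alpha,a>0$,
\begin{equation}\label{eq:L}
\alpha L\log\frac{ak}{\alpha L}=\alpha\Big(1+\frac{\log(a\log y/(2\alpha))}{\log y}\Big)\log\ell .
\end{equation}

(a) The star with $\min\{k,\lfloor\ell/3\rfloor\}$ leaves shows that $\Delta_f(k,t)$ is at least a constant times $\sqrt{\min\{k,\ell\}}$. With Corollary~\ref{cor:upper}(i), this settles $\ell\le k$. Now let $\ell\ge k$, so that $1/2\le L\le k$.

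By \eqref{eq:L}, there is an absolute $\alpha_0\in(0,1/2)$ such that $(ek/j)^j\le\sqrt\ell$ for $1\le j\le\alpha_0L$. If $\alpha_0L\ge1$, the ball of radius $\lfloor\alpha_0L\rfloor$ gives the lower bound, since $2(\sqrt\ell-1)/\ell\le1/2$. Otherwise $L=O(1)$, and the star suffices.

For the upper bound, take $\varepsilon=1/2$ and $j=\lceil2L\rceil$ in Corollary~\ref{cor:upper}(ii). Then $2L\le j+1\le6L$. If $y$ exceeds a suitable absolute constant, then $m\ge4$, $k\ge A(j+1)$ and $\ell\le2^{k/A}$. Also $(A(j+1)/k)^{j+1}\le1/\ell$, by \eqref{eq:L} with $a=1/A$. So $\Delta_f(k,t)=O(\sqrt{kL})$. If $y$ is bounded, then $k=O(L)$, and Corollary~\ref{cor:upper}(i) suffices.

(b) The ball of radius $j$ has $O(k^j)=o(\ell)$ points, and $M\to\infty$. So Theorem~\ref{thm:lower} and \eqref{eq:ball} give the lower bound. For each fixed $\varepsilon$, the error term in Corollary~\ref{cor:upper}(ii) is $o(\sqrt k)$. This gives the upper bound.

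(c) Here $L$, $y$ and $M$ tend to infinity, and $L=o(k)$. Fix $\varepsilon\in(0,1)$. By \eqref{eq:L}, the ball of radius $\lfloor(1-\varepsilon)L\rfloor$ has at most $\ell^{1-\varepsilon+o(1)}$ points. Hence $\Delta_f(k,t)\ge(2-o(1))\sqrt{(1-\varepsilon)kL}$.

For $j=\lceil(1+\varepsilon)L\rceil$, \eqref{eq:L} shows that the error term in Corollary~\ref{cor:upper}(ii) is $O(\sqrt k)$ for large $k$. Hence $\Delta_f(k,t)\le(2+o(1))(1+\varepsilon)^{3/2}\sqrt{kL}$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
The upper bounds use only that $m$ is even and that the preimage sets have at most $\ell$ elements. In the ranges of (b) and (c), monomials therefore have asymptotically the largest Plotkin excess among all such functions.
\end{remark}

\begin{remark}
An exponential threshold on $t$ is necessary in (b) and (c). One codeword from each preimage set gives a binary code with $m$ words, distance $d=2t+1$ and length at most $2d+\Delta_f(k,t)$. Shortening to length $2d$ and applying Plotkin's bound gives $m\le4d\cdot2^{\lceil\Delta_f(k,t)\rceil}$. So if $\ell=2^{o(k)}$, then $\Delta_f(k,t)=o(k)$ forces $t\ge2^{k-o(k)}$.
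\end{remark}

\section{Conclusion}
For binary monomials with $\ell\ge3$, we have identified the best redundancy bound that is affine in $t$ and has the largest possible slope. That slope is $4M/(M+1)$. Theorem~\ref{thm:main} gives the excess in the constant term up to a constant factor for every such $\ell$, and asymptotically in the ranges of parts (b) and (c). The leading constant remains open when $\ell=O(k)$, when $\ell$ is of the order of an integer power of $k$, and when $\log\ell$ is proportional to $k$. We also leave open the matching construction for $q>2$, and the optimal redundancy when $t$ is below the exponential threshold.

\end{document}
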